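# Compounded Stein Bets for Sequential Goodness-of-fit Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

An observation from an Ising model on $d$ sites offers $d$ fair bets, one for each term of the difference Stein operator. Existing sequential Stein tests add these bets. We ask whether they can be multiplied instead, and to what power the product must be raised to remain valid. We show that the exponent need not shrink with $d$. For interaction matrices of spectral norm at most $M$, at any temperature and with arbitrary external fields, the best exponent lies between $1/(2+CM+CM^2)$ and $1/(2+2M)$, where $C$ is an absolute constant. The quadratic term disappears when the entrywise absolute values of the matrices obey the same bound. The resulting test needs neither a normalizing constant nor samples from the model. Its log-wealth grows by order $d$ per observation against separated Ising alternatives, and in zero field it attains a $1-O(M)$ fraction of the optimal rate. We also find the exact exponent when the bets are restricted only by a graph.

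## 1. Introduction

Stein operators allow goodness-of-fit testing for a model $p$ that is known only up to normalization. Zhou & Liu (2024) combine them with testing by betting (Shafer, 2021) to obtain sequential kernel goodness-of-fit tests (SKGT). One of their tests uses the difference Stein operator of Yang et al. (2018), and they apply it to the Ising model. This operator is a sum over sites, and each term is a fair bet even when all other sites have been revealed. This paper studies how much can be gained from that structure.

**Problem Setup.** Let $\mathcal X=\{-1,1\}^d$. For a symmetric matrix $J$ with zero diagonal and a vector $h\in\mathbb R^d$, the Ising model is
$$p_{J,h}(x)\propto\exp\big(\tfrac12x^\top Jx+h^\top x\big).$$
We observe an i.i.d. stream $X_1,X_2,\ldots$ from $q$ and test $H_0:q=p$, where $p=p_{J,h}$. A bettor starts with wealth $\mathcal K_0=1$ and rejects at time $\tau=\inf\{t:\mathcal K_t\ge1/\alpha\}$. If $\{\mathcal K_t\}$ is a non-negative supermartingale under $H_0$, Ville's inequality gives $\mathbb P_{H_0}(\tau<\infty)\le\alpha$. Since $\mathcal K_t\prod_{s\le t}p(X_s)/q(X_s)$ is then a non-negative supermartingale under $q$, we also have
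$$\limsup_{t\to\infty}\frac{\log\mathcal K_t}{t}\le \mathrm{KL}(q\|p)\quad\text{a.s.}\tag{1}$$

**Limitations of Additive Bets.** The SKGT rescales the sum of the sitewise payoffs to $[-1,1]$ and stakes at most half of its wealth. Its growth rate is therefore at most $\log(3/2)$. For a lattice model at two different temperatures, however, the right-hand side of (1) is of order $d$.

Multiplying the sitewise bets could close this gap. The difficulty is that each bet uses the spins on which the others are placed, so the product is not fair. The $d$-th root of the product is always valid, but taking it gives up the factor $d$ again. We show that a fixed power suffices, even on complete graphs and at low temperature, and that the best power tends to $1/2$ as the interactions become weak.

### 1.1. Related Work

Zhou & Liu (2024) and Martinez-Taboada & Ramdas (2025) use payoffs that are linear in a Stein operator. Dombowsky et al. (2026) construct e-values for unnormalized models from Markov chain draws.

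The products studied here include ratios of pseudo-likelihoods (Besag, 1975). The closest exact result is that of Nguyen (2020), who obtains sequential tests from composite likelihood ratios whose weights sum to one. For the pseudo-likelihood this is the exponent $1/d$. On sparse graphs it can be improved by combining the coding method of Besag (1974) with the fractional coloring argument of Janson (2004), and Section 3 shows how far that approach can go. Powers of composite likelihoods are also used for asymptotic calibration of posteriors (Ribatet et al., 2012). In learning theory, inequalities of the type we prove are called central conditions (van Erven et al., 2015).

Our proof borrows two ideas from the estimation of Ising models. Chatterjee (2005; 2007) controls fluctuations through conditional centering, and obtains a second-moment bound for the pseudo-likelihood score under a spectral norm assumption. Dagan et al. (2021) obtain exponential tails under bounded absolute row sums, by conditioning on some spins to weaken the dependence among the rest. A betting factor is used repeatedly, so a tail bound is not enough: its mean must be at most one, with no prefactor or additive error. We know of no earlier inequality of this kind with a dimension-free exponent on dense graphs.

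## 2. Compounded Stein Bets

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $|J|$ for the entrywise absolute value. For a strictly positive law $q$, let $q_i(x)=q(x_i\mid x_{-i})$.

**Sitewise Payoffs.** Let $x^{\oplus i}$ be $x$ with its $i$-th spin flipped. On $\mathcal X$, the difference Stein operator is
$$\mathcal A_p\mathbf g(x)=\sum_{i=1}^d\Big(\frac{p(x^{\oplus i})}{p(x)}g_i(x)-g_i(x^{\oplus i})\Big).$$
A bettor who suspects the model $q=p_{J',h'}$ can take $g_i=q_i$. The $i$-th term then becomes
$$f_i=q_i/p_i-1,$$
which satisfies $f_i>-1$ and $\mathbb E_p[f_i\mid x_{-i}]=0$. It involves no normalizing constant.

**Valid Exponents.** We call $w\ge0$ *valid* for $(p,q)$ if
$$\mathbb E_p\prod_{i=1}^d(1+\lambda f_i)^w\le1\quad\text{for every betting fraction }\lambda\in[0,1].\tag{2}$$
At $\lambda=1$, the product is the $w$-th power of the pseudo-likelihood ratio. By Jensen's inequality, any exponent below a valid one is valid.

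Let $w^*(M)$ be the largest exponent that is valid for all $d$, all $h,h'$, and all $J,J'$ with $\|J\|,\|J'\|\le M$. Define $w^*_+(M)$ in the same way under the stronger constraint $\||J|\|,\||J'|\|\le M$. This second class contains all ferromagnets and antiferromagnets of spectral norm at most $M$, and all models with absolute row sums at most $M$.

**Theorem 2.1.** *There is an absolute constant $C_*$ such that, for every $M>0$,*
$$\frac1{2+C_*M+C_*M^2}\le w^*(M)\le\frac1{2+2M},\qquad \frac1{2+C_*M}\le w^*_+(M)\le\frac1{2+2M}.\tag{3}$$
*The upper bounds hold even if (2) is required only at $\lambda=1$.*

*Proof sketch.* For small $M$, we show that the expectation in (2) is non-increasing in $\lambda$. Its derivative is a sum over sites. At site $i$, the bettor loses an amount quadratic in the difference between the local fields of $q$ and $p$, and gains an amount quadratic in the influence of spin $i$ on the other bets. Since $J'-J$ is symmetric, both quantities are governed by its $i$-th row. A concentration bound for the gain and an anti-concentration bound for the loss agree up to a factor $1+O(M)$, and the two balance at $w=1/2$.

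For large $M$, we split the sites into weakly coupled blocks using the paving theorem that follows from the solution of the Kadison–Singer problem. The upper bounds come from the antiferromagnetic Curie–Weiss model. The full proof is in Appendix A.1. □

Define the sum of conditional divergences
$$D(q\|p)=\sum_{i=1}^d\mathbb E_q\log(q_i/p_i).$$
It is positive when $q\ne p$, because single-site conditionals determine a strictly positive law.

*Remark 2.1.* Changing measure in (2) and applying Jensen's inequality gives
$$D(q\|p)\le(2+C_*M+C_*M^2)\,\mathrm{KL}(q\|p)$$
whenever $\|J\|,\|J'\|\le M$. This reverses the approximate tensorization of entropy for pairs of Ising models, at every temperature.

**The Sequential Test.** Let $\Theta$ be a closed convex set of parameters $\vartheta=(J',h')$ that contains $(J,h)$, and put $F(\vartheta,x)=\sum_i\log\big((p_\vartheta)_i(x)/p_i(x)\big)$. We learn $\vartheta$ by dual averaging. Each round costs $O(d^2)$ operations and one Euclidean projection $\Pi_\Theta$.

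> **Algorithm 1** Compounded Stein test
>
> **Input:** level $\alpha$, exponent $w$, $\mathcal K_0=1$, $\vartheta_1=(J,h)$.
>
> **For** $t=1,2,\ldots$
> 1. Observe $X_t$ and set $\mathcal K_t=\mathcal K_{t-1}\exp\big(wF(\vartheta_t,X_t)\big)$.
> 2. If $\mathcal K_t\ge1/\alpha$, reject $H_0$ and stop.
> 3. Set $\vartheta_{t+1}=\Pi_\Theta\big(\vartheta_1+t^{-1/2}\sum_{s\le t}\nabla_\vartheta F(\vartheta_s,X_s)\big)$.

**Theorem 2.2.** *Let $w>0$ be valid for $(p,p_\vartheta)$ for every $\vartheta\in\Theta$. Then Algorithm 1 has the following properties.*

1. *Under $H_0$, $\mathbb P(\tau<\infty)\le\alpha$.*
2. *Under any $q$, almost surely,*
$$\liminf_{t\to\infty}\frac{\log\mathcal K_t}t\ge w\sup_{\vartheta\in\Theta}\mathbb E_qF(\vartheta,X).$$
*If $q=p_\vartheta\ne p$ for some $\vartheta\in\Theta$, the right-hand side equals $wD(q\|p)$, and $\tau<\infty$ almost surely.*

We next compare this rate with the ceiling (1).

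**Proposition 2.3.** *Let $q=p_{J',h'}$ with $\|J\|,\|J'\|\le M$, and let $w=1/(2+C_*M+C_*M^2)$.*

1. *If $h=h'=0$, then $wD(q\|p)\ge(1-CM)\,\mathrm{KL}(q\|p)$ for an absolute constant $C$.*
2. *If $\|h\|,\|h'\|\le M\sqrt d$ and $\|J'-J\|_F^2\ge\varepsilon d$ with $\varepsilon>0$, then $wD(q\|p)\ge c(M,\varepsilon)\,d$ for some $c(M,\varepsilon)>0$, while $\mathrm{KL}(q\|p)\le6Md$.*

The first claim depends on the sharp constant $1/2$. It says that at weak coupling the test is almost as fast as the likelihood ratio test, uniformly in $d$. The second claim gives the optimal order at every temperature.

## 3. Alternative Payoff Classes

We now drop the bound on the interactions and allow arbitrary finite alphabets. Fix a graph $G$ on the sites. A *local payoff* at site $i$ is a function $f_i\ge-1$ of $x_i$ and its neighbors such that $\mathbb E_p[f_i\mid x_{-i}]=0$. The proofs for this section are in Appendix A.2.

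### 3.1. Local Payoffs against Markov Random Fields

Let $\chi_f(G)$ be the fractional chromatic number of $G$.

**Theorem 3.1.** *Inequality (2) holds for all strictly positive Markov random fields on $G$ and all local payoffs if and only if $w\le1/\chi_f(G)$. This condition is necessary even for the payoffs of Section 2, with $p$ and $q$ Ising models on $G$.*

Sufficiency is the coding argument mentioned in Section 1.1. Necessity shows that the graph alone can give nothing more. On a complete graph it gives only $1/d$, so Theorem 2.1 must use the size of the interactions.

### 3.2. Local Payoffs against Product Distributions

For product nulls, the answer comes from the guessing game of Riis (2007). Player $i$ wears an independent, uniformly random hat in one of $L_i$ colors, and guesses its color from the hats of the neighbors. Let $P(L)$ be the largest achievable probability that everyone is right. Define
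$$w_{\rm hat}(G)=\inf_{L\ne(1,\ldots,1)}\frac{-\log P(L)}{\sum_i\log L_i}.$$

**Theorem 3.2.** *Inequality (2) holds for all strictly positive product distributions on finite alphabets and all local payoffs if and only if $w\le w_{\rm hat}(G)$.*

If $G$ is vertex-transitive, playing one copy of the game for each automorphism makes the $L_i$ equal. Hence $w_{\rm hat}(G)=1-\mathrm{gn}(G)/d$, where $\mathrm{gn}(G)=\sup_{L\ge2}\{d+\log_LP(L,\ldots,L)\}$ is the guessing number. The pentagon has guessing number $5/2$ (Christofides & Markström, 2011). Its exponent is therefore $1/2$ for product nulls and $2/5$ for Markov random fields.

On a complete graph, the payoffs $f_i=\prod_jx_j$ force $w\le1/d$ even for the uniform null. Some restriction on the bets is thus needed in Theorem 2.1 as well.

## 4. Examples

### 4.1. Lattice Ising Model

Zhou & Liu (2024) test the temperature of a zero-field ferromagnet on a periodic $10\times10$ lattice. On any such lattice with even side at least four, Theorem 3.1 permits $w=1/2$. For temperatures $T\ne T_0$, we have $\|J'-J\|_F^2=4d(1/T-1/T_0)^2$. By Proposition 2.3, Algorithm 1 has a growth rate of order $d$, whereas that of the SKGT is at most $\log(3/2)$.

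### 4.2. Sherrington–Kirkpatrick Model

Let $J=\beta_0W$, $J'=\beta W$ and $h=h'=0$, where the $W_{ij}$, $i<j$, are independent $\mathcal N(0,1/d)$ variables. The graph is complete, so both Nguyen (2020) and the coding argument give the exponent $1/d$ and a bounded growth rate. The absolute row sums are of order $\sqrt d$.

However, $\|W\|\to2$ and $\|W\|_F^2/d\to1$ in probability. Theorem 2.1 and Proposition 2.3 therefore give a growth rate of order $d$ for any fixed $\beta\ne\beta_0$, including in the spin glass phase.

## 5. Conclusion

The sitewise terms of the difference Stein operator can be multiplied with an exponent that does not depend on the dimension. The best exponent is $1/2-\Theta(M)$ at weak coupling, and it is $1/(2+\Theta(M))$ for all $M$ under a bound on $\||J|\|$ and $\||J'|\|$.

Two points remain open. For signed interactions and large $M$, our bounds leave a gap between the orders $M^{-2}$ and $M^{-1}$. We also have not evaluated $C_*$, and a numerical value is needed to run Algorithm 1 on dense graphs.

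## A. Proofs

**Notation.** Unless stated otherwise, $C$ and the constants in $O(\cdot)$ are absolute and may change from line to line. For $u:\mathcal X\to\mathbb R$, let
$$\partial_iu(x)=\tfrac12\big(u(x^{i\to1})-u(x^{i\to-1})\big),\qquad \partial u=(\partial_iu)_i.$$
Let $\pi_\theta(s)=e^{s\theta}/(2\cosh\theta)$ for $s=\pm1$. Under a strictly positive law $\nu$, the conditional law of $x_i$ is $\pi_{\partial_i\log\nu}$. We call $\partial_i\log\nu$ the *field* of $\nu$ at $i$. We write $m^\nu_i$ and $v^\nu_i=1-(m_i^\nu)^2$ for the conditional mean and variance, and omit the superscript when $\nu=p$. The Stein identity reads
$$\mathbb E_\nu[(x_i-m_i^\nu)u]=\mathbb E_\nu[v_i^\nu\,\partial_iu].\tag{4}$$

Put $\theta=h+Jx$, $\theta'=h'+J'x$, $\Delta=\theta'-\theta$ and $A=J'-J$, and let
$$z_i=(\theta_i,\theta_i'),\qquad B_{ij}=(J_{ij},J'_{ij}),\qquad Q_{ij}=\|B_{ij}\|^2.$$
For $K\ge1$, let
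$$\phi_K(y)=\frac y{1+K|y|},\qquad\psi_K(y)=\frac{e^{Ky}-1}K.$$
We call $\nu$ *$\epsilon$-smooth* if the matrix $(\partial_j\partial_k\log\nu(x))_{j,k}$ has norm at most $\epsilon$ for every $x$. We use three elementary facts.

- **(F1)** The functions $\log\operatorname{sech}^2\theta$ and $\log|s-\tanh\theta|$ are $2$-Lipschitz in $\theta$.
- **(F2)** If $\|N\|\le\epsilon$, a matrix with entries $O(N_{ij}^2)$ has absolute row and column sums $O(\epsilon^2)$, and hence norm $O(\epsilon^2)$. In particular, entries $O(Q_{ij})$ give norm $O(M^2)$.
- **(F3)** If $\nu$ is $\epsilon$-smooth with $\epsilon\le1$, then $\partial_jm^\nu_k=v^\nu_k\tilde N_{kj}$ with $\|\tilde N\|\le C\epsilon$. Indeed, with $N_{kj}=\partial_j\partial_k\log\nu$, the mean value theorem and (F1) give $\tilde N_{kj}=N_{kj}+O(N_{kj}^2)$, and (F2) applies.

### A.1. Proofs for Section 2

**Proof of Theorem 2.1.**

*Step 1: weak coupling.* We show that there are absolute constants $C_0,M_0>0$ with $C_0M_0\le1/4$ such that $w=1/2-C_0M$ is valid whenever $\|J\|,\|J'\|\le M\le M_0$.

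Write $w=1/2-\kappa$ with $0<\kappa\le1/4$, and assume that $M$ is below a small absolute constant. No constant $C$ in this step depends on $\kappa$. Let $\Phi(\lambda)$ be the expectation in (2). Fix $\lambda\in(0,1]$, put $\ell_i=\log(1+\lambda f_i)$, and define the law $\mu\propto p\exp(w\sum_i\ell_i)$. Then
$$\lambda\Phi'(\lambda)=w\,\Phi(\lambda)\sum_i\mathbb E_\mu[1-e^{-\ell_i}].\tag{5}$$
Since $\Phi(0)=1$, it suffices to show that this sum is non-positive.

Define
$$\delta_i=\partial_i\ell_i,\qquad R_i=\sum_{j\ne i}\partial_i\ell_j,\qquad\rho_i=|\tanh(\ell_i/2)|,\qquad\gamma_i=m_i^\mu-m_i.$$
The conditional law $p_ie^{\ell_i}=(1-\lambda)p_i+\lambda q_i$ equals $\pi_{\theta_i+\delta_i}$, and the field of $\mu$ at $i$ is $\theta_i+w(\delta_i+R_i)$. Lemma A.1, with its absolute constants $c$ and $K$, therefore gives
$$\mathbb E_\mu\big[1-e^{-\ell_i}+c\kappa(\rho_i^2+\gamma_i^2)\,\big|\,x_{-i}\big]+(\tfrac14+\kappa)v_i\phi_K(\delta_i)^2\le\min\{\tfrac12\sqrt{v_i}\,\psi_K(|R_i|),2\}^2.\tag{6}$$

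We will compare the last two terms under the law $\nu_i\propto v_i\mu$. The functions $\log v_i$ and $\ell_k$ have bounded derivatives of orders one to four in $z_i$ and $z_k$ respectively (Lemma A.3). Hence $\nu_i$ is $CM$-smooth by Lemma A.4. Put
$$\xi_{ij}=x_j-m_j^{\nu_i},\qquad Y_i=\sum_jA_{ij}\xi_{ij},\qquad\sigma_i^2=\sum_jA_{ij}^2\,\mathbb E_{\nu_i}v_j^{\nu_i}.$$
The rows of $A$ have length at most $2M$, so Lemma A.2 applies to $\nu_i$ and the $i$-th row of $A$, with $\epsilon=CM$.

*(i) The term in $\delta_i$.* Suppose that $\Delta_i\ge0$, and let $y=\pi_{\theta_i'}(-1)/\pi_{\theta_i}(-1)\ge e^{-2\Delta_i}$. The ratio
$$e^{2\delta_i}=\frac{1-\lambda+\lambda ye^{2\Delta_i}}{1-\lambda+\lambda y}$$
is non-decreasing in $y$, so $e^{-2\delta_i}\le1-\lambda(1-e^{-2\Delta_i})$. It follows that $2\delta_i\ge\lambda(1-e^{-2\Delta_i})\ge2\lambda\phi_2(\Delta_i)$. The case $\Delta_i<0$ is symmetric.

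Since $\phi_K$ is concave on $[0,\infty)$ and $\phi_K\circ\phi_2=\phi_{K+2}$, we get $|\phi_K(\delta_i)|\ge\lambda|\phi_{K+2}(\Delta_i)|$. As $\Delta_i=h_i'-h_i+(Ax)_i$, Lemma A.2(b) yields
$$\mathbb E_\mu[v_i\phi_K(\delta_i)^2]\ge(1-CM)\,\lambda^2\sigma_i^2\,\mathbb E_\mu v_i.\tag{7}$$

*(ii) The term in $R_i$.* By (F1), the fields of $\nu_i$ and $\mu$ at $j$ differ by at most $2|J_{ij}|$. Using (F1) again,
$$x_j-m_j=\xi_{ij}\big(1+O(|J_{ij}|)\big)+\gamma_j.$$
Insert this into Lemma A.3, sum over $j$, and use the Cauchy–Schwarz inequality with $\sum_jQ_{ij}\le2M^2$. We obtain $|R_i|\le\lambda(|Y_i|+W_i)+Z_i$, where
$$W_i=CM\Big(\sum_jA_{ij}^2\xi_{ij}^2\Big)^{1/2},\qquad Z_i=|(A\gamma)_i|+\Big|\sum_j\zeta_j\cdot B_{ij}\Big|+C\sum_jQ_{ij}(\rho_j+|\gamma_j|),$$
and $\zeta_j$ is the vector in Lemma A.3. Since $\|\zeta_j\|\le C\rho_j$, the norm bounds on $J,J'$ and (F2) give, at every $x$,
$$\sum_iZ_i^2\le CM^2\sum_j(\rho_j^2+\gamma_j^2).\tag{8}$$

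Because $\psi_K'=1+K\psi_K$, the function $y\mapsto\min\{\frac12\sqrt{v_i}\psi_K(y),2\}$ is non-decreasing and $(\frac12+2K)$-Lipschitz on $[0,\infty)$. By convexity, $\psi_K(\lambda y)\le\lambda\psi_K(y)$. Thus the right-hand side of (6) is at most
$$\Big(\frac\lambda2\sqrt{v_i}\,\psi_K(|Y_i|+W_i)+CZ_i\Big)^2\le\frac{1+\kappa}4\lambda^2v_i\,\psi_K(|Y_i|+W_i)^2+\frac C\kappa Z_i^2.\tag{9}$$

We have $W_i\le CM^2$ and $\mathbb E_{\nu_i}W_i^2\le CM^2\sigma_i^2$. For $a,b\ge0$,
$$\psi_K(a+b)=e^{Kb}\psi_K(a)+\psi_K(b)\le e^{Kb}(ae^{Ka}+b).$$
The triangle inequality in $L^2(\nu_i)$ and Lemma A.2(a), with $2K$ in place of $K$, now give
$$\mathbb E_\mu[v_i\psi_K(|Y_i|+W_i)^2]\le(1+CM)\,\sigma_i^2\,\mathbb E_\mu v_i.\tag{10}$$

*(iii) Summation.* Take expectations in (6), sum over $i$, and use (7)–(10):
$$\sum_i\mathbb E_\mu[1-e^{-\ell_i}]\le\Big(CM-\frac{3\kappa}4\Big)\lambda^2\sum_i\sigma_i^2\,\mathbb E_\mu v_i+\Big(\frac{CM^2}\kappa-c\kappa\Big)\sum_i\mathbb E_\mu[\rho_i^2+\gamma_i^2].$$
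Both coefficients are non-positive when $\kappa=C_0M$ and $C_0$ is large. Choosing $M_0$ small enough completes Step 1.

*Step 2: arbitrary coupling.* For $M\le M_0$, we have $1/2-C_0M\ge1/(2+8C_0M)$, which gives both lower bounds. Let $M>M_0$.

Suppose that the sites can be partitioned into $r$ blocks $S$ whose principal submatrices satisfy $\|J_S\|,\|J'_S\|\le M_0$. Given the spins outside $S$, the laws $p$ and $q$ are Ising models on $S$ with matrices $J_S$ and $J_S'$ and unchanged single-site conditionals. Step 1 allows arbitrary fields, so
$$\mathbb E_p\prod_{i\in S}(1+\lambda f_i)^{1/4}\le1.$$
By Hölder's inequality, the exponent $1/(4r)$ is valid.

Theorem A.5, applied to $\pm J/M$ and $\pm J'/M$, provides such a partition with $r\le72M^2/M_0^2$. This proves the lower bound on $w^*(M)$.

For $w_+^*(M)$, we use the classical paving argument for non-negative matrices (see Berman et al., 1988). Let $N=|J|+|J'|$, so that $\|N\|\le2M$. The vector $u=\sum_{k\ge0}(N/(3M))^k\mathbf 1$ is positive and satisfies $Nu\le3Mu$ entrywise. Choose a partition into $r=\lceil3M/M_0\rceil$ blocks, possibly empty, that minimizes the sum of $u_iN_{ij}u_j$ over pairs in a common block.

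Moving one site cannot decrease this sum. Hence $\sum_{j\in S}N_{ij}u_j\le(Nu)_i/r\le M_0u_i$ for every block $S$ and every $i\in S$. The Schur test gives $\|N_S\|\le M_0$, and so $\|J_S\|,\|J_S'\|\le M_0$. Since $r\le4M/M_0$, the lower bound on $w^*_+(M)$ follows.

*Step 3: upper bounds.* Let $N=(\mathbf 1\mathbf 1^\top-I)/d$, and take $J=-MN$, $J'=-(M-\epsilon)N$ and $h=h'=0$. For small $\epsilon>0$, this pair belongs to both classes. For fixed $d\ge 2$,
$$\sum_i\log\frac{q_i}{p_i}=\epsilon S-\frac{\epsilon^2}2U+O_d(\epsilon^3),\qquad S=\sum_i(Nx)_i(x_i-m_i),\quad U=\sum_iv_i(Nx)_i^2.$$
Since $\mathbb E_pS=0$, inequality (2) at $\lambda=1$ implies $w\,\mathbb E_pS^2\le\mathbb E_pU$. Put $H=x^\top Nx/2$. By (4), $\mathbb E_p[SH]=\mathbb E_pU$, so $(\mathbb E_pU)^2\le\mathbb E_pS^2\operatorname{Var}_pH$. Hence
$$w\le\operatorname{Var}_p(H)/\mathbb E_pU.$$

Let $T=d^{-1/2}\sum_ix_i$. Then $H=(T^2-1)/2$ and $p\propto e^{-MT^2/2}$. By the central limit theorem for uniform spins, the moments of $T$ under $p$ converge to those of $\mathcal N(0,1/(1+M))$ as $d\to\infty$. Thus $\operatorname{Var}_pH\to1/(2(1+M)^2)$.

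Moreover, $\|Nx\|^2=(1-2/d)T^2+1/d$ and $0\le1-v_i\le M^2(|T|+1)^2/d$. Therefore $\mathbb E_pU\to1/(1+M)$, and $w\le1/(2+2M)$. □

**Proof of Theorem 2.2.** The parameter $\vartheta_t$ is predictable. By (2) with $\lambda=1$, the wealth is a non-negative supermartingale under $H_0$, and Ville's inequality gives the first claim.

The function $F(\cdot,x)$ is concave, and its gradient is bounded by a constant depending only on $d$. By Theorem A.7, for each fixed $\vartheta\in\Theta$,
$$\log\mathcal K_t\ge w\sum_{s\le t}F(\vartheta,X_s)-o(t).$$
Apply the strong law of large numbers along a sequence of parameters approaching the supremum. If $q=p_\vartheta$, this $\vartheta$ attains the supremum, because conditional divergences are non-negative. □

**Proof of Proposition 2.3.** We use Pinsker's inequality and the subtraction formula for $\tanh$:
$$D(q\|p)\ge\frac12\sum_i\mathbb E_q(m_i^q-m_i)^2,\qquad m_i^q-m_i=(1-m_im_i^q)\tanh\Delta_i.\tag{11}$$

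*Claim 1.* We may assume that $M$ is small. Let $\nu=p_{J+sA,0}$ with $s\in[0,1]$. Theorem A.6 gives $\operatorname{Var}_\nu u\le(1+CM)\mathbb E_\nu\|\partial u\|^2$. Both $x$ and $m^\nu$ have mean zero by symmetry. Taking $u=a^\top x$, $u=(a^\top x)^2$ and $u=a^\top m^\nu$, and using (F3), we get
$$\mathbb E_\nu(a^\top x)^2\le(1+CM)\|a\|^2,\qquad\mathbb E_\nu(a^\top x)^4\le C\|a\|^4,\qquad\mathbb E_\nu(a^\top m^\nu)^2\le CM^2\|a\|^2.\tag{12}$$

Let $H=x^\top Ax/2$ and $T=(Ax)^\top m^\nu$. Then $\partial H=Ax$ and
$$\partial_jT=(Am^\nu)_j+\sum_i(Ax)_i\,\partial_jm_i^\nu-2x_j\sum_iA_{ij}\,\partial_jm_i^\nu.$$
By Theorem A.6, (12) and (F3), we have $\operatorname{Var}_\nu H\le C\|A\|_F^2$ and $\operatorname{Var}_\nu T\le CM^2\|A\|_F^2$. Since $2H=(Ax)^\top(x-m^\nu)+T$, identity (4) yields
$$2\operatorname{Var}_\nu H=\mathbb E_\nu\sum_iv_i^\nu(Ax)_i^2+\operatorname{Cov}_\nu(H,T)\le(1+CM)\|A\|_F^2.$$
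Consequently,
$$\mathrm{KL}(q\|p)=\int_0^1s\operatorname{Var}_{p_{J+sA,0}}(H)\,ds\le(\tfrac14+CM)\|A\|_F^2.$$

For the lower bound on $D$, (11) and $|\tanh y|\ge|\phi_1(y)|$ give
$$(m_i^q-m_i)^2\ge\phi_1(\Delta_i)^2-2\Delta_i^2|\theta_i\theta_i'|.$$
By (12) and Hölder's inequality, the last term has mean at most $CM^2\sum_jA_{ij}^2$ under $q$. Also, $\mathbb E_qv_j^q\ge1-\mathbb E_q\theta_j'^2\ge1-CM^2$. Lemma A.2(b) then gives $D(q\|p)\ge(\frac12-CM)\|A\|_F^2$. As $w\ge\frac12-CM$, the claim follows.

*Claim 2.* The two unnormalized log-densities differ by at most $3Md$, so $\mathrm{KL}(q\|p)\le6Md$. Below, $c_1,c_2,T_1,T_2$ are positive and depend only on $M$ and $\varepsilon$.

Let $u_i=\tanh\Delta_i$ and $U=\mathbb E_q\|u\|^2$. By (4) and (F1),
$$4M\sqrt{dU}\ge\mathbb E_q[u^\top A(x-m^q)]\ge e^{-8M}\sum_{i,j}A_{ij}^2\,\mathbb E_q[v_j^q(1-u_i^2)].$$
Since $\|\theta'\|\le2M\sqrt d$, at most $4M^2d/T_1^2$ sites have $|\theta_j'|>T_1$. Each column of $A$ has squared length at most $4M^2$. Taking $T_1^2=32M^4/\varepsilon$ gives $\sum_{i,j}A_{ij}^2v_j^q\ge c_1d$ at every $x$. Hence $4Me^{8M}\sqrt{dU}\ge c_1d-4M^2U$, which forces $U\ge c_2d$.

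Choose $T_2$ so that at most $c_2d/2$ sites have $|\theta_i'|>T_2$. At every other site, $1-m_im_i^q\ge1-\tanh T_2$. By (11), $D(q\|p)\ge(1-\tanh T_2)^2c_2d/4$. □

### A.2. Proofs for Section 3

**Proof of Theorem 3.1.** There is a random independent set $I$ that contains each site with probability exactly $1/\chi_f(G)$. For fixed $I$, the coordinates in $I$ are conditionally independent given the others, and each $f_i$ with $i\in I$ involves only one of them. Thus $\mathbb E_p\prod_{i\in I}(1+\lambda f_i)=1$. Sufficiency follows from the inequality of arithmetic and geometric means:
$$\prod_i(1+\lambda f_i)^{1/\chi_f(G)}\le\mathbb E_I\prod_{i\in I}(1+\lambda f_i).$$

For necessity, linear programming duality gives weights $y_i\ge0$ with total $\chi_f(G)$ and with sum at most one on every independent set. Put $n_i=(1+x_i)/2$. For $N>1$, consider the Ising models
$$p\propto\exp\Big(\log N\sum_iy_in_i-\beta\sum_{\{i,j\}\in G}n_in_j\Big),\qquad q\propto\exp\Big(-\beta\sum_in_i\Big).$$
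At the configuration $n=0$, we have $p_i=1/(1+N^{y_i})$. As $\beta\to\infty$, we have $q_i\to1$ there, and $p(n=0)$ tends to a limit of at least $1/(2^dN)$. Keeping only this configuration in (2), with $\lambda=1$, gives $N^{w\chi_f(G)}\le2^dN$. Letting $N\to\infty$ proves $w\chi_f(G)\le1$. □

**Proof of Theorem 3.2.** For uniform hats, the payoffs defined by $1+f_i=L_i\mathbb 1\{\text{player }i\text{ is right}\}$ are local. Inequality (2) then gives $P(L)\prod_iL_i^w\le1$, which proves necessity.

For sufficiency we use random coding. Suppose that $\Phi=\mathbb E_p\prod_ib_i^w>1$, where $b_i=1+\lambda f_i$. Let $\mu=p\prod_ib_i^w/\Phi$ and $a_i=\mathbb E_\mu\log b_i$. Then
$$0\le k:=\mathrm{KL}(\mu\|p)=w\sum_ia_i-\log\Phi<w\sum_ia_i.$$

Fix a small $\epsilon>0$ and take $n$ independent observations from $p$. Call the vector of their $i$-th coordinates the *word* at $i$. The $d$ words are independent. Let $\mathcal E_i$ be the event that the product of $b_i$ over the observations is at least $e^{n(a_i-\epsilon)}$. It depends only on the words at $i$ and its neighbors. By Markov's inequality, its probability given the other words is at most $e^{-n(a_i-\epsilon)}$. The law of large numbers under $\mu$ and a change of measure give, for large $n$,
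$$\mathbb P\Big(\bigcap_i\mathcal E_i\Big)\ge\tfrac12e^{-n(k+\epsilon)}.$$

Let $L_i=\lceil e^{n(a_i-\epsilon)}\rceil$. Attach to each color of player $i$ an independent copy of the word at $i$, known to all players. Player $i$ lists the colors whose word satisfies $\mathcal E_i$ together with the neighbors' actual words. The player guesses uniformly from this list, or arbitrarily if it is empty.

Given the actual hats and their words, the numbers of wrong colors on the $d$ lists are independent, each with mean at most one. By Jensen's inequality, on $\bigcap_i\mathcal E_i$ everyone is right with conditional probability at least $2^{-d}$. Fixing the auxiliary randomness gives $P(L)\ge2^{-d-1}e^{-n(k+\epsilon)}$. Letting $n\to\infty$ and then $\epsilon\to0$, we obtain $w_{\rm hat}(G)\le k/\sum_ia_i<w$. □

### A.3. Supporting Lemmas

**Lemma A.1** (One site). *There are absolute constants $c\in(0,1]$ and $K\ge1$ with the following property. Let $w=\frac12-\kappa$ with $0<\kappa\le\frac14$, and let $\theta,\delta,R\in\mathbb R$. Put*
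$$u=w(\delta+R),\quad v=\operatorname{sech}^2\theta,\quad\ell=\log\frac{\pi_{\theta+\delta}}{\pi_\theta},\quad\rho=|\tanh(\ell/2)|,\quad\gamma=\tanh(\theta+u)-\tanh\theta.$$
*With expectations under $\pi_{\theta+u}$, let $\Psi=\mathbb E[1-e^{-\ell}]$ and $\Gamma=\mathbb E\rho^2+\gamma^2$. Then*
$$\Psi+c\kappa\Gamma+(\tfrac14+\kappa)v\phi_K(\delta)^2\le\min\{\tfrac12\sqrt v\,\psi_K(|R|),2\}^2.$$

*Proof.* The left-hand side is at most $1+\frac54+\frac12<4$, so it suffices to bound it by $v\psi_K(|R|)^2/4$. This bound is preserved when $c$ decreases or $K$ increases. By symmetry, assume $\delta\ge0$.

Let $V=1/(\cosh\theta\cosh(\theta+u))$, so that $ve^{-|u|}\le V\le ve^{|u|}$. Direct computation gives
$$\pi_{\theta+u}(s)(1-e^{-\ell(s)})=\tfrac12Vs\,e^{s(u-\delta)}\sinh\delta.$$
We also have $\rho\le|1-e^{-\ell}|$, and $\rho\le\tanh\delta$ because $|\ell|\le2\delta$. Hence
$$\Psi=-V\sinh\delta\,\sinh(\delta-u),\qquad\mathbb E\rho^2\le V\tanh\delta\,\sinh\delta\,\cosh(\delta-u),\qquad\gamma=V\sinh u.\tag{13}$$

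For $\delta,|R|\le1$, these formulas give absolute constants $C_1,C_2\ge1$ such that
$$\Gamma\le C_1v(\delta^2+R^2),\qquad\Psi\le v\delta(u-\delta)+C_2v(\delta^3+|R|^3).$$
Let $\eta=1/(8C_2)$. We distinguish three cases.

*(i) Suppose $\delta,|R|\le\eta$.* From $2\delta R\le\delta^2+R^2$ we get
$$\delta(u-\delta)\le(\tfrac14-\tfrac\kappa2)R^2-(\tfrac14+\tfrac{3\kappa}2)\delta^2.$$
For $c\le1/(2C_1)$, it follows that
$$\Psi+c\kappa\Gamma\le v\big[\tfrac14R^2+C_2|R|^3-(\tfrac14+\kappa)\delta^2+C_2\delta^3\big].$$
For $K\ge8C_2$, we have $\phi_K(\delta)^2\le\delta^2/(1+K\delta)\le\delta^2-4C_2\delta^3$ and $\psi_K(|R|)^2\ge R^2+K|R|^3$. These give the claim.

*(ii) Suppose $\delta\ge\eta$ and $|R|\le\delta/2$.* Then $0\le u\le3\delta/4$, so $\delta-u\ge\eta/4$ and $\Psi<0$. By (13) and $\gamma^2\le2|\gamma|$,
$$\Gamma\le\Big(\coth\frac\eta4+\frac2{\sinh(\eta/4)}\Big)|\Psi|,\qquad|\Psi|\ge ve^{-\delta}\sinh\delta\,\sinh\frac\eta4\ge\frac vC.$$
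Since $\phi_K^2\le K^{-2}$, the left-hand side is non-positive for small $c$ and large $K$.

*(iii) In the remaining case, $|R|\ge\max\{\delta,\eta\}/2$.* Then $|u|\le3|R|/2$, and (13) bounds the left-hand side by $4ve^{7|R|}$. For large $K$, we have $\psi_K(y)^2\ge16e^{7y}$ for all $y\ge\eta/2$. □

**Lemma A.2** (Concentration and anti-concentration). *Let $K\ge1$ and $0<\epsilon\le1/(2K)$. Let $\nu$ be $\epsilon$-smooth, let $\|a\|\le\epsilon$, and let $b\in\mathbb R$. Put $Y=\sum_ja_j(x_j-m_j^\nu)$ and $\sigma^2=\sum_ja_j^2\,\mathbb E_\nu v_j^\nu$. Then, with $C$ depending only on $K$,*

(a) $\mathbb E_\nu[Y^2e^{K|Y|}]\le(1+C\epsilon)\sigma^2$;

(b) $\mathbb E_\nu[\phi_K(b+a^\top x)^2]\ge(1-C\epsilon)\sigma^2$.

*Proof.* Let $s(x)^2=\sum_ja_j^2v_j^\nu$, so that $s\le\epsilon$ and $\mathbb E_\nu s^2=\sigma^2$. By (F3), $\|\partial Y-a\|\le C\epsilon s$. Consequently,
$$\|\partial Y\|\le C\epsilon,\qquad\sum_j|a_j|\,v_j^\nu\,|\partial_jY|\le(1+C\epsilon)s^2.\tag{14}$$

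Fix $j$ and $\beta\in\mathbb R$, and let $\tilde\nu\propto\nu\,v_j^\nu e^{\beta Y}$. By (F1) and (14), the field vectors of $\tilde\nu$ and $\nu$ differ by at most $C\epsilon(1+|\beta|)$ in Euclidean norm. Therefore
$$\Big|\frac{d}{d\beta}\log\mathbb E_\nu[v_j^\nu e^{\beta Y}]\Big|=|\mathbb E_{\tilde\nu}Y|=\big|\mathbb E_{\tilde\nu}\,a^\top(m^{\tilde\nu}-m^\nu)\big|\le C\epsilon^2(1+|\beta|).$$
Integrating from $0$ to $\pm1/\epsilon$ gives $\mathbb E_\nu[v_j^\nu e^{|Y|/\epsilon}]\le C\,\mathbb E_\nu v_j^\nu$. Since $2K\epsilon\le1$, Jensen's inequality yields
$$\mathbb E_\nu[v_j^\nu e^{2K|Y|}]\le(1+C\epsilon)\,\mathbb E_\nu v_j^\nu.\tag{15}$$

(a) The derivative of $ye^{K|y|}$ lies in $[0,e^{2K|y|}]$, and one spin flip changes $Y$ by at most $C\epsilon$. By (4), (14) and (15),
$$\mathbb E_\nu[Y^2e^{K|Y|}]=\sum_ja_j\,\mathbb E_\nu\big[v_j^\nu\,\partial_j(Ye^{K|Y|})\big]\le(1+C\epsilon)\,\mathbb E_\nu[s^2e^{2K|Y|}]\le(1+C\epsilon)\sigma^2.$$

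(b) Write $\phi=\phi_K(b+a^\top x)$ and $L=(\mathbb E_\nu\phi^2)^{1/2}$. The function $\phi_K$ is $1$-Lipschitz, and $\phi_K'=(1-K|\phi_K|)^2\ge1-2K|\phi_K|$. The mean value theorem gives $a_j\partial_j\phi\ge a_j^2(1-4K\epsilon-2K|\phi|)$. By part (a), identity (4) and the Cauchy–Schwarz inequality,
$$(1+C\epsilon)\sigma L\ge\mathbb E_\nu[Y\phi]\ge(1-4K\epsilon)\sigma^2-2K\,\mathbb E_\nu[s^2|\phi|]\ge(1-4K\epsilon)\sigma^2-2K\epsilon\sigma L.$$
Thus $L\ge(1-C\epsilon)\sigma$, which implies (b). □

**Lemma A.3** (Influence of one spin on another bet). *Let $\|J\|,\|J'\|\le M\le1$ and $\lambda\in(0,1]$. As a function of $z_j$ with $x_j$ fixed, $\ell_j=\log(1+\lambda f_j)$ has derivatives of orders one to four bounded by an absolute constant. Moreover, with $\rho_j=|\tanh(\ell_j/2)|$, there is a vector $\zeta_j(x)\in\mathbb R^2$ with $\|\zeta_j\|\le C\rho_j$ such that, for all $i\ne j$,*
$$\partial_i\ell_j=\lambda A_{ij}(x_j-m_j)+\zeta_j\cdot B_{ij}+O\big(Q_{ij}\rho_j+\lambda\|B_{ij}\|\,|A_{ij}|\,|x_j-m_j|\big).$$

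*Proof.* Fix $s=x_j$ and drop the index $j$. In this proof, write $p=\pi_\theta(s)$, $q=\pi_{\theta'}(s)$ and $r=(1-\lambda)p+\lambda q$. Let $y=\log(q/p)$ and $\omega=\lambda q/r\in[0,1]$. Let $\xi=s-\tanh\theta$ and $v=\operatorname{sech}^2\theta$, and define $\xi',v'$ from $\theta'$ in the same way. Then
$$\frac{d\ell}{dy}=\omega,\qquad\frac{d\omega}{dy}=\omega(1-\omega),\qquad\nabla y=(-\xi,\xi'),\qquad\nabla^2y=\operatorname{diag}(v,-v').$$
The first assertion follows from these formulas.

We have $\rho=|r-p|/(r+p)$. Considering the cases $p\le2r$ and $p>2r$ shows that $\min\{1,|r-p|/r\}\le3\rho$. Both
$$|\omega-\lambda|=(1-\lambda)|r-p|/r\qquad\text{and}\qquad\omega|q-p|=q|r-p|/r$$
are at most one, and hence at most $3\rho$. Since $|\xi-\xi'|+|v-v'|\le6|p-q|$, we obtain
$$\nabla\ell=\lambda\xi\,(-1,1)+\zeta\ \text{ with }\ \|\zeta\|\le C\rho,\qquad\omega v=\lambda v+O(\rho),\qquad\omega v'=\lambda v+O(\rho).\tag{16}$$

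Let $B=B_{ij}=(\beta,\beta')$ and $a=\beta'-\beta=A_{ij}$. Using (16) and $v\le2|\xi|$,
$$B^\top\nabla^2\ell\,B=(1-\omega)(\nabla y\cdot B)(\nabla\ell\cdot B)+\omega(v\beta^2-v'\beta'^2)=O\big(\|B\|^2\rho+\lambda\|B\||a||\xi|\big).\tag{17}$$

Along the segment $z+uB$, $|u|\le2$, fact (F1) shows that $|\xi|$ changes by a bounded factor. By (16), the derivative of $\tanh(\ell/2)$ along this segment is $O(\rho+\lambda|a||\xi|)$. Grönwall's inequality gives $\rho(z+uB)\le C(\rho(z)+\lambda|a||\xi(z)|)$. Therefore (17) holds on the whole segment with its right-hand side evaluated at $z$. Taylor's formula completes the proof. □

**Lemma A.4** (Smoothness of tilts). *Let $\|J\|,\|J'\|\le M\le1$. Suppose that each $\varphi_k:\{-1,1\}\times\mathbb R^2\to\mathbb R$ has derivatives of orders one to four in its second argument bounded by an absolute constant. Then the matrix with entries $\partial_i\partial_j\sum_k\varphi_k(x_k,z_k)$ has norm $O(M)$ at every $x$.*

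*Proof.* The diagonal vanishes, so let $i\ne j$. Put $\tilde\varphi_i=\frac12(\varphi_i(1,\cdot)-\varphi_i(-1,\cdot))$. The term $k=i$ contributes
$$\partial_j\tilde\varphi_i(z_i)=\nabla\tilde\varphi_i(z_i)\cdot B_{ij}+O(Q_{ij}).$$
This matrix has norm $O(M)$ by (F2). The term $k=j$ contributes its transpose.

For the other terms, let $U_i$ be independent and uniform on $[-1-x_i,1-x_i]$. Put
$$H_k=\nabla^2\varphi_k(x_k,z_k),\qquad G_{ki}=\mathbb E\nabla^2\varphi_k(x_k,z_k+U_iB_{ki})-H_k=O(\|B_{ki}\|).$$
For $k\notin\{i,j\}$, the bound on fourth derivatives gives
$$\begin{aligned}\partial_i\partial_j\varphi_k(x_k,z_k)&=B_{ki}^\top\,\mathbb E\big[\nabla^2\varphi_k(x_k,z_k+U_iB_{ki}+U_jB_{kj})\big]B_{kj}\\&=B_{ki}^\top(H_k+G_{ki}+G_{kj})B_{kj}+O(Q_{ki}Q_{kj}).\end{aligned}$$
The last expression vanishes for $k\in\{i,j\}$, so we may sum it over all $k$.

Let $\mathbf B$ and $\mathbf G$ be the $2d\times d$ matrices with blocks $B_{ki}$ and $G_{ki}B_{ki}$. They have norms $O(M)$ and $O(M^2)$ respectively. The sum over $k$ is the off-diagonal part of
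$$\mathbf B^\top\operatorname{diag}(H_k)\mathbf B+\mathbf G^\top\mathbf B+\mathbf B^\top\mathbf G,$$
plus a matrix dominated entrywise by $CQ^2$. Deleting the diagonal at most doubles the norm, so this sum has norm $O(M^2)$. □

### A.4. Auxiliary Results

**Theorem A.5** (Ravichandran & Srivastava, 2017, Theorem 1, extending Marcus et al., 2015). *Let $N^{(1)},\ldots,N^{(k)}$ be Hermitian matrices with zero diagonal and norm at most one, and let $0<\epsilon<1$. There is a partition of the indices into at most $18k/\epsilon^2$ blocks such that $\lambda_{\max}(N^{(j)}_S)<\epsilon$ for every block $S$ and every $j$.*

**Theorem A.6** (Eldan et al., 2022, applied to $J+MI$). *If $\nu=p_{J,h}$ and $\|J\|\le M<1/2$, then for every function $u$,*
$$(1-2M)\operatorname{Var}_\nu u\le\sum_i\mathbb E_\nu[v_i^\nu(\partial_iu)^2].$$

**Theorem A.7** (Dual averaging; Xiao, 2010). *Let $F_1,F_2,\ldots$ be concave functions on a closed convex set $\Theta$, with gradients of norm at most $L$. Let $\vartheta_1\in\Theta$ and $\vartheta_{t+1}=\Pi_\Theta\big(\vartheta_1+t^{-1/2}\sum_{s\le t}\nabla F_s(\vartheta_s)\big)$. Then, for every $\vartheta\in\Theta$ and $t\ge1$,*
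$$\sum_{s\le t}\big(F_s(\vartheta)-F_s(\vartheta_s)\big)\le C\big(\|\vartheta-\vartheta_1\|^2+L^2\big)\sqrt t.$$
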